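\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large \bf The memory cost of surpassing a source: sharp bounds for frequency boosting by finite-state learners}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.} A learner who hears $M$ competing forms of a rule may come to use the commonest one more often than its source does. We determine how much memory this takes. We consider independent input and all time-invariant, irreducible, finite-state learners whose preferred form agrees with that of the source. Boosting is measured by the gain $d$, the factor by which the learner amplifies log-odds when two leading forms are tied. Such a learner needs at least $(M-1)d+1$ states, and on the uniform source its convergence time is at least $d^2/4$. Our main theorem shows that for $M\ge3$ optimal memory and optimal speed are incompatible. For fixed $M$ and $d\to\infty$, learners that converge in time $O(d^2)$ on a fixed neighborhood of the uniform source need $\bigl(\binom M2-o(1)\bigr)d$ states. The constants $M-1$ and $\binom M2$ are both best possible. The second is approached by placing one copy of the two-form algorithm of Mandelshtam and Komarova on each pair of forms.

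\section{Introduction}

Children exposed to inconsistent language often make it more regular. \citet{singleton2004} described a deaf boy, Simon, whose American Sign Language was more consistent than that of his parents, his only models. \citet{hudson2009} obtained regularization in the laboratory and found that it depends on the number of competing forms. Whether limited memory helps or hinders this process has long been debated \citep{newport1990,perfors2012}.

\citet{mk2014} asked for a computationally cheap learner that has no preferred form and yet raises the frequency of the source's dominant form. For two forms, their solution is a counter with $L+1$ positions, and they proved that it has this \emph{frequency boosting} property. For $M$ forms they used a walk on a whole probability simplex, which they studied numerically. They observed that stronger boosting comes with slower convergence. Later work developed other update rules and compared them with data \citep{rische2016,ma2017}. These papers study particular algorithms. Here we ask what boosting, speed and memory \emph{any} algorithm can combine.

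The closest general results concern one comparison at a time. \citet{hellman1970} found the best way to decide between two hypotheses with $S$ states; see \citet{berg2024} for later developments. \citet{owen2023} proved that the logarithmic sensitivity of a Markov chain to one input is at most the number of states on which that input acts. Refinements based on spanning trees are given by \citet{floyd2024} and \citet{fancher2026}. In our setting the Owen--Horowitz bound says that gain $d$ requires about $d$ states. It does not grow with $M$, and it does not involve speed.

We prove two sharp bounds. Call a finite-state learner \emph{faithful} if a most frequent form of the source is always a most frequent form of the learner. Let $d_{ij}$ be its gain for the pair of forms $i,j$. (Section \ref{sect:lear} gives the precise definitions.) Every faithful learner with $S$ states satisfies
\[
\sum_{i<j}d_{ij}\le \frac M2\,(S-1).
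\]
Our main result is that, for fixed $M$, faithful learners that converge in time $O(S^2)$ on a fixed neighborhood of the uniform source satisfy
\[
\sum_{i<j}d_{ij}\le (1+o(1))\,S\qquad\text{as }S\to\infty .
\]
Thus a slow learner can use the same states for many comparisons, while a fast learner pays for each pair separately. No symmetry, reversibility or particular architecture is assumed. Of the simplex used by Mandelshtam and Komarova, the edges turn out to be enough, and no learner of the same order of speed can do asymptotically better.

Section \ref{sect:lear} defines the class of learners and two algorithms in it. Section \ref{sect:prop} analyzes these algorithms and proves the matching bounds. Section \ref{sect:sim} returns to Simon, and Section \ref{sect:disc} concludes.

\section{The learning algorithms}
\label{sect:lear}

\subsection{Finite-state learners}

A rule has $M\ge2$ forms. A \emph{source} is a probability vector $\nu=(\nu_1,\dots,\nu_M)$ with positive entries, and it emits forms independently with law $\nu$. We write $\nu^*$ for the uniform source.

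A \emph{learner} has a set $V$ of $S$ states and stochastic matrices $P_1,\dots,P_M$ on $V$. On hearing form $k$ it moves according to $P_k$. In state $v$ it uses form $i$ with probability $a_i(v)$. Its state $X_t$ is then a Markov chain with matrix $P=P_\nu=\sum_k\nu_kP_k$. We require $P$ to be irreducible, a condition that does not depend on $\nu$. This excludes learners that commit forever to an early impression. Let $\pi$ be the stationary law, and let
\[
R_i(\nu)=\sum_v\pi(v)a_i(v)
\]
be the output frequency of form $i$. We use the following notions.

\begin{enumerate}
\item The learner is \emph{faithful} if $\nu_i=\max_k\nu_k$ implies $R_i=\max_kR_k$. In that case $R_i(\nu^*)=1/M$, so every $R_i$ is positive at every source. The learner is \emph{boosting} if $R_i>\nu_i$ whenever $\nu\ne\nu^*$ and $\nu_i=\max_k\nu_k$.

\item Let $\partial_k$ be the derivative at $t=0$ when $\nu_k$ is multiplied by $e^t$ and the source is renormalized. Note that $\sum_k\partial_k=0$. Call $\nu$ an \emph{$(i,j)$-tie} if $\nu_i=\nu_j=\max_k\nu_k$. The \emph{gains} of a faithful learner are
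\[
d_{ij}=\inf_{(i,j)\text{-ties}}\ \frac12(\partial_i-\partial_j)\log\frac{R_i}{R_j},
\qquad d=\min_{i<j}d_{ij}.
\]
Frequency matching has gain $1$, and the response $R_i\propto\nu_i^{\,d}$ has gain $d$.

\item The \emph{convergence time} is
\[
T(\nu)=\sup_{v,i,n}\ \Bigl|\sum_{t<n}\bigl(P^ta_i(v)-R_i\bigr)\Bigr| .
\]
From any initial state, the expected running frequencies after $n$ inputs are within $T/n$ of their limits. The time $T$ is at most twice the usual mixing time, so our lower bounds also hold with mixing time in its place, up to this factor.
\end{enumerate}

\subsection{Formulation of two algorithms}

Both algorithms treat all forms alike. Both leave their extreme states only with a probability $q$, a device due to \citet{hellman1970}.

\paragraph{The star learner.} The states are pairs $(i,k)$, where $i$ is a form and $1\le k\le\ell$, with $\ell\ge2$. In state $(i,k)$ the learner uses form $i$. Hearing $i$ raises $k$ by one, unless $k=\ell$. Hearing $j\ne i$ lowers $k$ by one, except that $(i,1)$ moves to $(j,1)$. A move out of $(i,\ell)$ is carried out only with probability $q$. This is a variant of the linear automaton of \citet{tsetlin1973} and the majority counter of \citet{boyer1991}. It has $S=M\ell$ states.

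\paragraph{The edge learner.} The states are the vectors $z$ of $M$ nonnegative integers with sum $L\ge2$ and at most two nonzero entries. The learner uses form $i$ with probability $z_i/L$. If $z_i,z_j>0$, hearing one of $i,j$ moves one unit to that form from the other, and all other forms are ignored. At a vertex, where $z_i=L$, hearing $j\neq i$ moves one unit from $i$ to $j$ with probability $q$. There are $S=M+\binom M2(L-1)$ states. For $M=2$ and $q=1$ this is the algorithm of \citet{mk2014}.

\section{Properties of the learning algorithms}
\label{sect:prop}

Throughout, $H(v,w)$ is the expected time to reach $w$ from $v$, with $H(v,v)=0$. We write $\one_v$ for the indicator of $v$.

\subsection{What the two algorithms achieve}

We begin with the learner that economizes on memory.

\begin{theorem}\label{th:star}
The star learner is faithful and boosting. As $q\to0$, its gain tends to $(S-1)/(M-1)$.
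\end{theorem}

{\bf Proof}: Put $\lambda(t)=t/(1-t)$. Detailed balance holds for the weights $\nu_i\lambda(\nu_i)^{k-1}$, multiplied by $1/q$ when $k=\ell$. Hence $R_i$ is proportional to $F(\nu_i)$, where
\[
F(t)=t\Bigl(\sum_{k=0}^{\ell-2}\lambda(t)^k+\frac{\lambda(t)^{\ell-1}}q\Bigr).
\]
Since $F(t)/t$ is strictly increasing, the learner is faithful and boosting.

At a tie with common frequency $t\ge1/M$, the derivative defining the gain is $tF'/F=1+\bar k(t)/(1-t)$. Here $\bar k(t)$ is the mean exponent in the bracket, weighted by the size of each term. This expression increases with $t$. At $t=1/M$ it tends, as $q\to0$, to $1+(\ell-1)M/(M-1)=(S-1)/(M-1)$. \qed

\bigskip
The edge learner uses more states, and it converges quickly.

\begin{theorem}\label{th:edge}
For $0<q\le1/(M-1)$, the edge learner is faithful and boosting, and
\[
d\ge\frac{L}{1+qLM^2/4},\qquad
T(\nu)\le\frac{2M^2L}{q}+\frac{2(M+1)L^2}{\min_k\nu_k}.
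\]
\end{theorem}

{\bf Proof}: Detailed balance holds for the weights $\prod_k\nu_k^{z_k}$, multiplied by $1/q$ at the vertices. Their sum is
\[
W(\nu)=\Bigl(\frac1q-M+1\Bigr)\sum_i\nu_i^L+(L+1)\sum_{i<j}\int_0^1\bigl(t\nu_i+(1-t)\nu_j\bigr)^L\,dt ,
\]
and $R_i/\nu_i=W_i/(LW)$, where $W_i=\partial W/\partial\nu_i$. The function $W$ is symmetric and strictly convex on the positive orthant. Comparing its gradient at $\nu$ with its gradient at the point with $\nu_i,\nu_j$ exchanged shows that $\nu_i>\nu_j$ implies $W_i>W_j$. So the learner is faithful and boosting.

At an $(i,j)$-tie with common frequency $t$, differentiating the weights gives
\[
\frac12(\partial_i-\partial_j)\log\frac{R_i}{R_j}
=\frac{\E_\pi(z_i-z_j)^2}{\E_\pi(z_i+z_j)}
\ge\frac{2L^2t^L/q}{2Lt^L/q+M^2L^2t^L/2}.
\]
Here we used that there are at most $M^2L/2$ states other than vertices, each of weight at most $t^L$. This is the bound on $d$.

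For the time bound, consider a walk on $\{0,\dots,L\}$ that steps up with probability $s$, starts at $1$, and stops at either end. With $\zeta=(1-s)/s$, its expected number of visits to an interior site $k$ is
\[
\frac{1+\zeta+\dots+\zeta^{L-1-k}}{s(1+\zeta+\dots+\zeta^{L-1})}\le\frac1{\max(s,1-s)}\le2 .
\]
So it makes at most $2L$ moves on average. By iteration, it makes at most $2L^2$ from any starting site. Inside an edge of the learner, a move takes at most $1/(2\min_k\nu_k)$ inputs on average.

Let $r$ be the vertex of a most frequent form. From any other vertex the learner departs within $M/q$ inputs on average. It enters the edge leading to $r$ with probability at least $1/M$, and then crosses that edge with probability at least $1/L$. Therefore
\[
\max_vH(v,r)\le\frac{L^2}{\min_k\nu_k}+ML\Bigl(\frac Mq+\frac L{\min_k\nu_k}\Bigr).
\]
Let $g(v)$ be the expected sum of $a_i(X_t)-R_i$ before reaching $r$ from $v$. Then $(I-P)g=a_i-R_i$, so the sum defining $T$ equals $g-P^ng$. Hence $T\le2\max_vH(v,r)$. \qed

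\bigskip
Take $q=\kappa/L$ with $\kappa$ small and fixed. For every $\eps>0$ we obtain learners with $d\to\infty$ and
\begin{equation}\label{upper}
S\le(1+\eps)\binom M2d+1,\qquad T(\nu)\le \frac{C(M,\eps)\,d^2}{\min_k\nu_k}.
\end{equation}

\subsection{Limits on memory and on speed separately}

Fix a faithful learner and a source. Let $\alpha_i(r)=\pi(r)a_i(r)/R_i$, a probability vector on $V$, and put
\[
h_i(w)=-\sum_r\alpha_i(r)H(w,r).
\]
The identity $(I-P)H(\cdot,r)=1-\one_r/\pi(r)$ and the triangle inequality for $H$ give
\begin{equation}\label{poisson}
(I-P)h_i=\frac{a_i}{R_i}-1,\qquad h_i(w)-h_i(v)\le H(v,w).
\end{equation}
Differentiating $\pi\sum_k\nu_k(P_k-I)=0$ gives $(\partial_k\pi)(I-P)=\nu_k\pi(P_k-I)$. Applying both sides to $h_i$, we obtain
\begin{equation}\label{response}
\partial_k\log R_i=\sum_{v,w}\pi(v)\,\nu_kP_k(v,w)\bigl(h_i(w)-h_i(v)\bigr).
\end{equation}

The next theorem shows that the gain of the star learner cannot be improved.

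\begin{theorem}\label{th:slow}
Every faithful learner satisfies $\sum_i\partial_i\log R_i\le S-1$ at every source. Consequently
\[
\sum_{i<j}d_{ij}\le\frac M2(S-1),\qquad S\ge(M-1)d+1 .
\]
\end{theorem}

{\bf Proof}: By (\ref{poisson}) and (\ref{response}), the sum is at most $\sum_{v,w}\pi(v)P(v,w)H(v,w)$. This is at most $S-1$ by an inequality of \citet{tetali1999}, of which we include a short proof.

The form
\[
\mathcal E(g)=\pi\bigl(g\,(I-P)g\bigr)=\frac12\sum_{v,w}\pi(v)P(v,w)\bigl(g(w)-g(v)\bigr)^2
\]
is positive definite on functions modulo constants. Let $\psi_1,\dots,\psi_{S-1}$ be an orthonormal basis for it. For $g=H(\cdot,w)-H(\cdot,v)$ we have $\mathcal E(g)=g(v)-g(w)=H(v,w)+H(w,v)$. Expanding $g$ in the basis and using Cauchy--Schwarz gives
\[
H(v,w)+H(w,v)\le\sum_l\bigl(\psi_l(v)-\psi_l(w)\bigr)^2 .
\]
Sum with weights $\pi(v)P(v,w)$. The right side gives $2(S-1)$. The terms $H(w,v)$ give $\sum_v\pi(v)(1/\pi(v)-1)=S-1$. The inequality follows.

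Finally, $\nu^*$ is a tie for every pair, and $\sum_{i<j}(\partial_i-\partial_j)\log(R_i/R_j)=M\sum_i\partial_i\log R_i$. \qed

\bigskip
To bring in speed, fix an $(i,j)$-tie $\nu$, so that $R_i=R_j\ge1/M$. Put
\[
\phi=\frac{h_i-h_j}S,\qquad f=(I-P)\phi=\frac{a_i-a_j}{SR_i},\qquad \Delta\phi=\phi(X_1)-\phi(X_0).
\]
Then $|f|\le M/S$. Define
\begin{gather*}
\rho(v)=S\pi(v),\qquad \gamma(v)=\rho(v)\,\E_v|\Delta\phi|,\qquad e(v)=\rho(v)\,\E_v(\Delta\phi)^2,\\
u(v)=\tfrac12\nu_i\,\rho(v)\,(P_i\phi-P_j\phi)(v),\qquad g_n(v)=\sum_{t<n}P^t(v,v).
\end{gather*}
The number $u(v)$ is the contribution of state $v$ to the gain. By (\ref{response}), the triangle inequality and Cauchy--Schwarz,
\begin{equation}\label{shares}
\sum_vu(v)\ge d_{ij},\qquad |u|\le\gamma/2,\qquad \gamma^2\le\rho e .
\end{equation}

\begin{lemma}\label{le:basic}
We have $\E_\pi(\Delta\phi)^2\le8MT(\nu)/S^2$. For every $v$ and $n$,
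\begin{equation}\label{green}
\rho(v)\,\E_v|\phi(X_n)-\phi(v)|\le2g_n(v).
\end{equation}
In particular, $\gamma\le2$ and $|u|\le1$.
\end{lemma}

{\bf Proof}: The definition of $T$ gives $|\phi-P^n\phi|=|\sum_{t<n}P^tf|\le2MT/S$. Averaging over $n$ gives $|\phi-\pi(\phi)|\le2MT/S$. Hence
\[
\E_\pi(\Delta\phi)^2=2\pi(f\phi)=\frac2S\bigl(\alpha_i(\phi)-\alpha_j(\phi)\bigr)\le\frac{8MT}{S^2}.
\]
Next fix $v$ and let $b_i(w)=H(w,v)+h_i(w)-h_i(v)$. By (\ref{poisson}), $b_i\ge0$, $b_i(v)=0$ and $(P-I)b_i\le\one_v/\pi(v)$. So $\E_vb_i(X_n)\le g_n(v)/\pi(v)$, and the same holds for $b_j$. Since $S(\phi-\phi(v))=b_i-b_j$, we get (\ref{green}). The case $n=1$ gives $\gamma\le2$. \qed

\bigskip
A standard Cauchy--Schwarz response bound (compare \citealp{aslyamov2026}) now shows that the time $O(d^2)$ in (\ref{upper}) has the best possible order.

\begin{theorem}\label{th:time}
Every faithful learner satisfies $d\le2\sqrt{T(\nu^*)}$.
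\end{theorem}

{\bf Proof}: Let $J$ be the first input, drawn from $\nu^*$. By Lemma \ref{le:basic},
\[
d_{ij}\le\sum_vu(v)\le\frac S2\,\E_\pi\bigl[|\Delta\phi|;\ J\in\{i,j\}\bigr]\le\frac12\sqrt{2/M}\,\sqrt{8MT}=2\sqrt T.
\]
\qed

\subsection{The memory of fast learners}

The idea of the main proof is as follows. In a fast learner, a state that contributes to the gain is revisited about as often as the origin of a simple random walk. A part of the state space that drifts under the source cannot be revisited so often. So the part that serves the pair $i,j$ must have no drift along the $(i,j)$-ties, and to first order it can respond only to $\nu_i-\nu_j$. It is then of no use to any other pair.

We first make the revisiting precise. Let $\mathcal R(\delta,n)$ be the event that $X_t=X_0$ for some $t$ with $\delta n\le t<n$.

\begin{lemma}\label{le:return}
Given $M$, $K>0$ and $0<\eps<1$, there is $\delta>0$ with the following property. Let $n\ge1/\delta$, and let $S$ be sufficiently large in terms of $n,M,K,\eps$. For a faithful learner and an $(i,j)$-tie with $T(\nu)\le KS^2$, all but at most $\eps S$ of the states with $\gamma(v)\ge\eps$ satisfy
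\begin{equation}\label{returns}
g_n(v)\ge\delta\sqrt n\qquad\text{and}\qquad\PP_v\bigl(\mathcal R(\delta,n)\bigr)\ge\tfrac12 .
\end{equation}
\end{lemma}

{\bf Proof}: Put $B^2=8MK$. The average of $\rho$ over $V$ is $1$, and that of $e$ is at most $B^2$. Let $A=4(1+B^2)/\eps$. Discard the states with $\rho>A$ or $e>A$; there are at most $\eps S/4$ of them. Call a remaining state \emph{good} if $\gamma\ge\eps$. By (\ref{shares}), good states have $\rho\ge\eps^2/A$.

Let $c=\eps/(2A)$, and call a step \emph{long} if it changes $\phi$ by at least $c$ in absolute value. At a good state $\E_v|\Delta\phi|\ge2c$. By the Paley--Zygmund inequality, the first step from a good state is long with probability at least $\gamma^2/(4\rho e)\ge c^2$.

Let $\beta=c^2\eps^3/(8A)$. Let $E_t$ be the event that step $t$ is long and at most $\beta n$ of the steps $t,\dots,t+n-1$ are long. At most $\beta n$ of the events $E_0,\dots,E_{n-1}$ can occur together, as one sees from the first that occurs. By stationarity, $\PP_\pi(E_0)\le\beta$. Hence at most $\eps S/4$ good states have $\PP_v(E_0)>c^2/2$, and we discard these too. From each remaining good state, with probability at least $c^2/2$, more than $\beta n$ of the first $n$ steps are long.

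The process $Y_t=\phi(X_t)-\phi(X_0)+\sum_{s<t}f(X_s)$ is a martingale. For large $S$, its increment at a long step has size at least $c/2$. We use the inequality of \citet[Theorem 3.1]{burkholder1973}: if $Q^2$ is the sum of the first $n$ squared increments of a martingale $Y$ with $Y_0=0$, then $\lambda\,\PP(Q>\lambda)\le3\,\E|Y_n|$ for all $\lambda>0$. It gives $\E_v|Y_n|\ge c^3\sqrt{\beta n}/12$. By (\ref{green}), for large $S$,
\[
g_n(v)\ge\frac{\eps^2}{2A}\Bigl(\frac{c^3\sqrt{\beta n}}{12}-\frac{Mn}S\Bigr)\ge c_1\sqrt n,
\]
where $c_1>0$ depends only on $M,K,\eps$.

For a bound in the other direction, consider $|\phi(X_t)-\phi(v)|$. Its conditional drift is at least $-M/S$ at every state, and equals $\gamma(v)/\rho(v)$ at $v$. Thus
\[
\gamma(v)g_m(v)\le\rho(v)\bigl(\E_v|\phi(X_m)-\phi(v)|+Mm/S\bigr).
\]
Take $m=\lceil\delta n\rceil\le2\delta n$. Since $\E_\pi Y_m^2\le B^2m$, the average of the right side over $V$ is at most $B\sqrt m+2Mm/S\le2B\sqrt m$ for large $S$. After discarding at most $\eps S/4$ more states, we have $g_m(v)\le8B\sqrt m/\eps^2$.

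Choose $\delta\le\min(c_1,1/2)$ with $8B\sqrt{2\delta}/\eps^2\le c_1/2$. Then $g_m(v)\le g_n(v)/2$. By the strong Markov property, $g_n(v)-g_m(v)\le\PP_v(\mathcal R(\delta,n))\,g_n(v)$, and (\ref{returns}) follows. \qed

\bigskip
We can now prove the main result. By (\ref{upper}), its constant cannot be replaced by any larger one that is independent of $K$.

\begin{theorem}\label{th:main}
Fix $M\ge2$, $K>0$ and a neighborhood $\mathcal N$ of the uniform source. Faithful learners with $T(\nu)\le KS^2$ for all $\nu\in\mathcal N$ satisfy
\[
\sum_{i<j}d_{ij}\le(1+o(1))\,S\qquad\text{as }S\to\infty .
\]
In particular, faithful learners with $T(\nu)\le Kd^2$ on $\mathcal N$ have
\[
S\ge\Bigl(\binom M2-o(1)\Bigr)d\qquad\text{as }d\to\infty .
\]
\end{theorem}

{\bf Proof}: Theorem \ref{th:slow} gives $d\le S$, so the second statement follows from the first. It also settles $M=2$, so let $M\ge3$.

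Take any sequence of such learners with $S\to\infty$, and let $\lim$ denote the limit along a nonprincipal ultrafilter on this sequence. It suffices to construct a probability space $(\Omega,\mu)$ and disjoint sets $U_{ij}$ with
\begin{equation}\label{goal}
\mu(U_{ij})\ge\lim d_{ij}/S .
\end{equation}

\medskip\noindent\emph{Step 1. The limit chain.}
We look at the learner from a uniformly chosen state, in the spirit of \citet{benjamini2001}. Let $\Omega$ be the ultraproduct of the state spaces. Its points are sequences of states, one from each learner, identified if they agree on a set in the ultrafilter. The uniform measures induce a complete probability measure $\mu$ on $\Omega$ \citep{loeb1975}. The limit of a sequence of nonnegative functions on the state spaces is measurable. Its integral is at most the limit of their averages, with equality if the functions are uniformly bounded.

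Put $p_k(v,w)=\lim P_k(v,w)$ and $p=\frac1M\sum_kp_k$. Each row of $p_k$ has countable support and sum at most $1$. For almost every $v$,
\begin{equation}\label{loops}
\lim P_{\nu^*}^t(v,v)=p^t(v,v)\qquad\text{for all }t.
\end{equation}
To see this, fix $t$ and $\eps>0$. In each finite learner let $I(v)$ be the set of $w$ with $P_{\nu^*}^s(w,v)\ge\eps$ for some $s\le t$. Each $w$ belongs to at most $(t+1)/\eps$ of these sets, so $\lim|I(v)|<\infty$ almost everywhere. The loops of length $t$ from $v$ that leave $I(v)$ have total probability at most $\eps$. The others are boundedly many, and their weights converge to $p$-weights of distinct loops. Letting $\eps\to0$ proves one inequality in (\ref{loops}), and the other is immediate.

Let $G(v)=\sum_tp^t(v,v)$ and $\Omega_0=\{G=\infty\}$, which is measurable by (\ref{loops}). The set $\Omega_0$ splits into countable, closed, irreducible recurrent \emph{classes} for $p$. On each class every $p_k$ is stochastic. Consequently, from $v\in\Omega_0$ and under any fixed source, the probability of $\mathcal R(\delta,n)$ in the finite learners converges to its probability in the limit chain.

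In a finite learner, join two states if, under $\nu^*$, each is reached from the other within $l$ steps with probability at least $1/l$. This graph has degree at most $l^2$, so it is a union of boundedly many matchings. Passing to the limit for $l=1,2,\dots$ gives countably many $\mu$-preserving involutions of $\Omega$. Any two points of a class are exchanged by one of them. It follows that sums over classes are measurable, that the classes meeting a null set form a null set, and that
\begin{equation}\label{transport}
\int_{\Omega_0}\sum_wF(v,w)\,d\mu(v)=\int_{\Omega_0}\sum_vF(v,w)\,d\mu(w)
\end{equation}
for measurable $F\ge0$ on pairs in a common class.

\medskip\noindent\emph{Step 2. The sets $U_{ij}$.}
An \emph{invariant density} is an integrable function $\rho'\ge0$ on $\Omega_0$ with $\sum_v\rho'(v)p(v,w)=\rho'(w)$ almost everywhere. By taking a countable positive combination, we find an invariant density $\rho_*$ whose support $\Omega_+$ is maximal up to null sets. We may take $\Omega_+$ to be a union of classes.

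By (\ref{transport}), the $p$-chain started from the finite measure $\rho_*\mu$ is stationary. Let $\mathcal I$ be the $\sigma$-field of measurable unions of classes. By the ergodic theorem for stationary Markov chains, time averages of any $b\in L^1(\rho_*\mu)$ converge almost surely to $\E[b\mid\mathcal I](v)$, for almost every starting point $v\in\Omega_+$.

Consider functions $c(v,w)$ on the edges of $\Omega_+$, that is, the pairs with $p(v,w)>0$. Give them the Hilbert norm
\[
\|c\|^2=\int\rho_*(v)\sum_wp(v,w)c(v,w)^2\,d\mu(v).
\]
Let $\mathcal H$ consist of those $c$ of finite norm which, on almost every class, are \emph{harmonic gradients}: $c(v,w)=\psi(w)-\psi(v)$ for some function $\psi$ on the class, and $\sum_wp(v,w)c(v,w)=0$. Norm convergence implies that a subsequence converges on every edge of almost every class. So gradients form a closed subspace, and hence $\mathcal H$ is closed. It is stable under multiplication by indicators of sets in $\mathcal I$.

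Let $\mathcal X=\{x\in\mathbb R^M:\sum_kx_k=0\}$. For $x\in\mathcal X$ put
\[
\xi_x(v,w)=\frac{\sum_kx_kp_k(v,w)}{M\,p(v,w)} .
\]
Then $|\xi_x|\le\max_k|x_k|$ and $\sum_wp\,\xi_x=0$. Under the source $\nu_k=(1+\eta x_k)/M$, the limit chain has kernel $p\,(1+\eta\xi_x)$.

Let $c_x$ be the orthogonal projection of $\xi_x$ on $\mathcal H$. Since $\xi_x-c_x$ is orthogonal to $\one_Uc_x$ for every $U\in\mathcal I$, we may define
\begin{equation}\label{sigma}
\sigma_v(x)=\E\Bigl[\sum_wp\,c_x^2\Bigm|\mathcal I\Bigr](v)
=\E\Bigl[\sum_wp\,\xi_xc_x\Bigm|\mathcal I\Bigr](v).
\end{equation}
As $c_x$ is linear in $x$, we can choose versions, using a basis of $\mathcal X$, so that each $\sigma_v$ is a positive semidefinite quadratic form. Define
\[
\mathcal X_{ij}=\{x\in\mathcal X:x_i=x_j\},\qquad
U_{ij}=\{v\in\Omega_+:\ker\sigma_v=\mathcal X_{ij}\}.
\]
The hyperplanes $\mathcal X_{ij}$, $i<j$, are distinct. Hence the sets $U_{ij}$ are disjoint.

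\medskip\noindent\emph{Step 3. The choice of sources.}
Fix a pair $i,j$. If $\sigma_v$ does not vanish identically on $\mathcal X_{ij}$, its zeros there form a proper subspace. By Fubini's theorem we can choose $x\in\mathcal X_{ij}$ such that $\sigma_v(x)>0$ for almost every such $v$. We can also require that $\max_k|x_k|\le1$ and that $x_i=x_j>x_k$ for all other $k$. Up to a null set, $\Omega$ is now the disjoint union of
\begin{equation}\label{parts}
U_{ij},\qquad \Omega\setminus\Omega_0,\qquad \Omega_0\setminus\Omega_+,\qquad
D=\{\sigma_v(x)>0\},\qquad Z=\{\sigma_v\equiv0\},
\end{equation}
where $D$ and $Z$ are subsets of $\Omega_+$.

For small $\eta\in(0,1/2)$, the source $\nu_k=(1+\eta x_k)/M$ is an $(i,j)$-tie in $\mathcal N$. Let $\rho^\eta,\gamma^\eta,e^\eta,u^\eta$ be the limits of the corresponding functions for this source. With $B^2=8MK$, (\ref{shares}) and Lemma \ref{le:basic} give
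\begin{equation}\label{limits}
\int\rho^\eta\,d\mu\le1,\quad \int e^\eta\,d\mu\le B^2,\quad
(\gamma^\eta)^2\le\rho^\eta e^\eta,\quad |u^\eta|\le\gamma^\eta/2\le1
\end{equation}
almost everywhere, and $\int u^\eta\,d\mu\ge\lim d_{ij}/S$. To prove (\ref{goal}), it is therefore enough to show that the integral of $u^\eta$ over each of the last four sets in (\ref{parts}) tends to $0$ as $\eta\to0$.

Lemma \ref{le:return} passes to the limit. For each $\eps$ there is a $\delta$, independent of $\eta$, such that for every small $\eta$ and every $n\ge1/\delta$, the limits of both inequalities (\ref{returns}) hold on $\{\gamma^\eta>\eps\}$ outside a set of measure at most $\eps$.

\medskip\noindent\emph{Step 4. The sets $\Omega\setminus\Omega_0$ and $\Omega_0\setminus\Omega_+$.}
By (\ref{loops}), $\lim g_n(v)\le(1+\eta)^nG(v)$ almost everywhere. So for each $n\ge1/\delta$,
\[
\limsup_{\eta\to0}\mu\bigl(\{\gamma^\eta>\eps\}\setminus\Omega_0\bigr)
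\le\eps+\mu\bigl(\delta\sqrt n/2\le G<\infty\bigr).
\]
The last term vanishes as $n\to\infty$. Since $\eps$ is arbitrary, $\int_{\Omega\setminus\Omega_0}|u^\eta|\,d\mu\to0$.

On each class, stationarity of $\pi$ gives
\begin{equation}\label{super}
(1-\eta)\sum_v\rho^\eta(v)p(v,w)\le\rho^\eta(w).
\end{equation}
By the theorem of \citet{komlos1967}, a bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge almost everywhere to an integrable function. Apply it to $\rho^\eta$ along any sequence $\eta\to0$, and call the limit $\rho'$. By (\ref{super}) and Fatou's lemma, $\rho'p\le\rho'$ on almost every class. For an irreducible recurrent chain this forces $\rho'p=\rho'$. By maximality of $\Omega_+$, we have $\rho'=0$ almost everywhere on $\Omega_0\setminus\Omega_+$.

By concavity, the Ces\`aro means of $\int_{\Omega_0\setminus\Omega_+}\min(\rho^\eta,1)\,d\mu$ along the subsequence tend to $0$. The original sequence was arbitrary, so $\rho^\eta\to0$ in measure on $\Omega_0\setminus\Omega_+$. By (\ref{limits}), $\int_{\Omega_0\setminus\Omega_+}|u^\eta|\,d\mu\to0$.

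\medskip\noindent\emph{Step 5. The set $D$.}
Here the change of source creates a drift that prevents returns. We detect it by a change of measure on the time scale $\eta^{-2}$, as in \citet{lebowitz1994}.

Fix $\eps$, the corresponding $\delta$, and $\Lambda>0$. Let $n=\lceil\Lambda/\eta^2\rceil$. Put $b=\sum_wp\,\xi_xc_x$ and $\omega=\sum_wp\,c_x^2$. For $v\in D$ write $\sigma=\sigma_v(x)$, and let $F_n$ be the event that
\[
\sum_{s<t}b(X_s)\ge\frac{\sigma t}2\quad\text{for all }\delta n\le t\le n,
\qquad\text{and}\qquad\sum_{s<n}\omega(X_s)\le2\sigma n .
\]
By (\ref{sigma}) and the ergodic theorem, for almost every $v\in D$ the probability of $F_n$ under the $p$-chain from $v$ tends to $1$ as $\eta\to0$.

Let $\PP_v^\eta$ be the law of the chain with kernel $p(1+\eta\xi_x)$. Its likelihood ratio over $n$ steps with respect to the $p$-chain has second moment at most $(1+\eta^2)^n\le\exp(\Lambda+1)$. By Cauchy--Schwarz, $\PP_v^\eta(F_n)\to1$ as well.

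Write $c_x$ as the gradient of $\psi$ on the class of $v$. Under $\PP_v^\eta$, the process
\[
\psi(X_t)-\psi(v)-\eta\sum_{s<t}b(X_s)
\]
has martingale increments with conditional variance at most $2\omega(X_t)$. Stop it before the sum of these variances exceeds $4\sigma n$. On $F_n$ it is not stopped before time $n$. On $F_n\cap\mathcal R(\delta,n)$ it reaches a value at most $-\eta\sigma\delta n/2$. The $L^2$ maximal inequality gives
\[
\limsup_{\eta\to0}\PP_v^\eta\bigl(\mathcal R(\delta,n)\bigr)\le\frac{16}{\sigma\delta^2\Lambda}.
\]
Comparing this with the second inequality in (\ref{returns}), and using dominated convergence, we get
\[
\limsup_{\eta\to0}\mu\bigl(D\cap\{\gamma^\eta>\eps\}\bigr)
\le\eps+\mu\Bigl(0<\sigma_v(x)\le\frac{64}{\delta^2\Lambda}\Bigr).
\]
Let $\Lambda\to\infty$ and then $\eps\to0$. It follows that $\int_D|u^\eta|\,d\mu\to0$.

\medskip\noindent\emph{Step 6. The set $Z$.}
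Here the contributions of the states cancel. By (\ref{super}), $\rho^\eta$ is either positive or zero throughout almost every class. Where it is positive, put $c^\eta(v,w)=\lim(\phi(w)-\phi(v))$, and elsewhere put $c^\eta=0$. Since $e^\eta$ is finite almost everywhere, $c^\eta$ is a finite gradient on almost every class. Where $\rho^\eta>0$, the second moment of $\Delta\phi$ has a finite limit, so first moments pass to the limit. Using $|f|\le M/S$, we obtain, almost everywhere on $\Omega_+$,
\begin{equation}\label{harm}
\sum_wp\,(1+\eta\xi_x)c^\eta=0,\qquad
u^\eta=\nu_i\,\rho^\eta\sum_wp\,\xi_yc^\eta,\qquad
\rho^\eta\sum_wp\,(c^\eta)^2\le2e^\eta .
\end{equation}
Here $y\in\mathcal X$ has $y_i=M/2$, $y_j=-M/2$ and all other entries zero. Where $\rho^\eta=0$, the middle identity holds because $u^\eta=0$ by (\ref{limits}).

Let $r^\eta=\rho^\eta/\rho_*$. Fix $\Lambda>0$ and put
\[
\tilde c^\eta(v,w)=\min\bigl(r^\eta(v),\Lambda\bigr)\,c^\eta(v,w).
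\]
By (\ref{harm}), $\|\tilde c^\eta\|^2\le2\Lambda B^2$ and $|\sum_wp\,\tilde c^\eta|\le\eta\sum_wp\,|\tilde c^\eta|$. We claim that every weak limit $\tilde c$ of $\tilde c^\eta$, along a sequence $\eta\to0$, belongs to $\mathcal H$. The second estimate gives $\sum_wp\,\tilde c=0$, so it remains to show that $\tilde c$ is a gradient.

Let $v_0\ne v$ lie in the same class. Iterating (\ref{super}) gives
\[
\rho^\eta(v)\ge\rho^\eta(v_0)\sum_{t\ge1}(1-\eta)^t\,
\PP_{v_0}\bigl(X_t=v,\ X_1,\dots,X_t\ne v_0\bigr),
\]
where the probabilities refer to the $p$-chain. As $\eta\to0$ the sum tends to $\rho_*(v)/\rho_*(v_0)$, by the excursion formula for the invariant measure of a recurrent chain. Exchanging $v$ and $v_0$, we conclude that $r^\eta(v_0)=(1+o(1))\,r^\eta(v)$. Hence on each fixed edge,
\[
\tilde c^\eta(v,w)-\min\bigl(r^\eta(v_0),\Lambda\bigr)c^\eta(v,w)=o(1)\,|\tilde c^\eta(v,w)| .
\]
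The subtracted term is a gradient on the class.

By the Banach--Saks theorem, we may pass to a subsequence along which the Ces\`aro means of both $\tilde c^\eta$ and $|\tilde c^\eta|$ converge in norm, the former to $\tilde c$. A subsequence of these means converges on every edge of almost every class. Along it, the means of the error terms above tend to $0$ on each edge. So $\tilde c$ is a pointwise limit of gradients, and is therefore a gradient. This proves the claim.

By (\ref{sigma}), $c_y=0$ on $Z$. Thus every such weak limit satisfies $\langle\xi_y,\one_Z\tilde c\rangle=\langle c_y,\one_Z\tilde c\rangle=0$. It follows that $\langle\xi_y,\one_Z\tilde c^\eta\rangle\to0$. By (\ref{harm}) and $|u^\eta|\le1$,
\[
\Bigl|\int_Zu^\eta\,d\mu-\nu_i\langle\xi_y,\one_Z\tilde c^\eta\rangle\Bigr|
\le\mu\bigl(\Omega_+\cap\{r^\eta>\Lambda\}\bigr)
\le\mu\bigl(0<\rho_*<\Lambda^{-1/2}\bigr)+\Lambda^{-1/2}.
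\]
Let $\eta\to0$ and then $\Lambda\to\infty$. We obtain $\int_Zu^\eta\,d\mu\to0$.

Steps 4--6 establish (\ref{goal}), and the theorem follows. \qed

\section{Applications: Simon}
\label{sect:sim}

We use the figures of \citet{singleton2004} as summarized by \citet{mk2014}. They illustrate the theorems and are too few to fit a model.

Simon's parents used one sign for ``vehicle'' $57\%$ of the time, and Simon used it $73\%$ of the time. If this is treated as a choice between two forms, the log-odds were multiplied by about $3.5$. For two forms, the sum in Theorem \ref{th:slow} is the derivative of the output log-odds with respect to the input log-odds. So any faithful learner with these stationary frequencies has at least five states, whatever its update rule.

For the sign for ``plane'', Simon raised a frequency of $28\%$ to $67\%$. A faithful learner can do this only if there are at least four forms. The edge learner boosts a leading form for every $M$, and as $q\to0$ its output tends to $\nu_i^L/\sum_k\nu_k^L$. With $L=4$, this turns $28\%$ into $59\%$ against four equally frequent rivals, and into $74\%$ against five.

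The number of rivals has a price. With six forms, gain $d$ can be obtained from about $5d$ states if time is unlimited. For large $d$, it takes about $15d$ states to obtain it in time $O(d^2)$. Also, within this class of learners, reducing memory lowers the largest attainable gain. An account in which children regularize more \emph{because} they have less memory therefore needs some further assumption about how the memory is used.

\section{Conclusions}
\label{sect:disc}

For faithful finite-state learners with independent input, the memory needed per unit of gain is asymptotically $M-1$ states when time is unlimited, and $\binom M2$ states at the optimal order of speed. The two numbers agree when $M=2$, so the conflict between memory and speed first appears with three forms. Both are approached by learners with no preference among the forms. At the optimal speed, nothing is asymptotically better than one Mandelshtam--Komarova counter for each pair of forms, with delayed exits from its ends.

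The proof of Theorem \ref{th:main} gives no rate for its $o(1)$ term. We do not know how much memory is needed at intermediate speeds, for example when $T=O(d^3)$. The lower bounds apply to every faithful learner, but we have not settled whether the original $M$-form algorithm of \citet{mk2014} is faithful and boosting for all values of its parameters.

\end{document}
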